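# The Price of Replicability in Dueling Bandits Is Cubic

Claude

*Autonomous unpublished manuscript*

## Abstract

A dueling bandit algorithm is $\rho$-replicable if two runs with a common seed and independent outcomes play the same sequence of pairs with probability at least $1-\rho$. Deb et al. (2026) obtained regret overheads of $K^2/\rho^2$ under strong stochastic transitivity and $\gamma^8K^4/\rho^2$ under $\gamma$-relaxed transitivity, and asked for the right power of $K$. We show that, measured against non-replicable algorithms and uniformly in $\gamma$, the power is three. We construct instances satisfying their assumptions on which a non-replicable algorithm is instance-optimal up to a logarithm, while every replicable algorithm pays $\widetilde\Omega(K^3/\rho^2)$ times more. Conversely, every dueling bandit algorithm can be made replicable at a factor $\widetilde{\mathcal O}(K^3/\rho^2)$, on every preference matrix. We also show that their $K^2/\rho^2$ guarantee extends to all Condorcet instances with near-ties dropped from the gap complexity, and that in this form it cannot be improved.

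## 1 Introduction

In a dueling bandit (Yue et al., 2012), a learner repeatedly compares two of $K$ arms and sees only which one won. Its choices depend on earlier noisy outcomes, so repeating the experiment usually produces different comparisons.

Replicability (Impagliazzo et al., 2022) asks that the choices survive a resampling of the data. For reward bandits, Esfandiari et al. (2023) achieved this at a factor $K^2/\rho^2$ in regret, and Komiyama et al. (2024) proved a two-arm lower bound. Deb and Banerjee (2026) recently showed that the optimal factor is $\widetilde\Theta(K/\rho^2)$. Deb et al. (2026) introduced the dueling problem. They left open whether $K^2/\rho^2$ is achievable under relaxed transitivity, and whether it is ever necessary.

Their bounds multiply $H_{\mathrm p}$, the sum of inverse gaps to the best arm. Under strong transitivity, $H_{\mathrm p}$ also governs the optimal non-replicable regret. Under relaxed transitivity it need not, because the cheapest evidence against an arm may come from another suboptimal arm. The governing quantity is then a constant $H_\star\le H_{\mathrm p}$ identified by Komiyama et al. (2015). We ask how much of this advantage a replicable learner can keep.

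**Table 1.** Regret overheads. $H_{\mathrm r}$ is the sum of inverse reward gaps; the other complexities are defined in Section 2.

| Work | Setting | Measured against | Overhead |
|---|---|---|---|
| Deb and Banerjee (2026) | Rewards | $H_{\mathrm r}$ | $\widetilde\Theta(K/\rho^2)$ |
| Deb et al. (2026) | Dueling, $\gamma=1$ | $H_{\mathrm p}=H_\star$ | $\widetilde{\mathcal O}(K^2/\rho^2)$ |
| Deb et al. (2026) | Dueling, $\gamma\ge1$ | $H_{\mathrm p}$ | $\widetilde{\mathcal O}(\gamma^8K^4/\rho^2)$ |
| **Theorems 3.1, 3.2** | Dueling, worst $\gamma$ | Any given algorithm | $\widetilde\Theta(K^3/\rho^2)$ |
| **Theorem 4.1** | Dueling, worst $\gamma$ | $H_{\mathrm t}$ | $\widetilde\Theta(K^2/\rho^2)$ |

**Contributions.**

1. **A cubic lower bound.** For $\gamma$ polynomial in $K/\rho$, we give instances on which regret $\widetilde{\mathcal O}(H_\star)$ is attainable, but replicability forces $\widetilde\Omega(K^3H_\star/\rho^2)$. Replicability thus costs polynomially more with preferences than with rewards.
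2. **A matching reduction.** $\mathtt{RepSim}$ makes any algorithm replicable and multiplies its use of each arm by $\widetilde{\mathcal O}(K^3/\rho^2)$. It needs no assumption on the preferences.
3. **A tight quadratic bound with near-ties.** When arms too close to the winner to affect regret are left out of $H_{\mathrm p}$, the best coefficient free of $\gamma$ is $\widetilde\Theta(K^2/\rho^2)$.

**Challenges and techniques.** Two costs of replication are known separately. Making $K$ simultaneous decisions costs a factor $K$ (Hopkins et al., 2024; Deb and Banerjee, 2026). Making $K$ decisions that an adaptive adversary poses in turn costs a factor $K^2$ (Banihashem et al., 2026). We make these costs multiply inside one fixed preference matrix.

The obstacle is that a bandit learner may play any pair at any time. We impose an order by exploiting a feature of duels: they do not reveal their own regret. Some arms are expensive without looking so, and each of $\Theta(K)$ searches tells the learner which arm is safe for the next. Within one search we adapt the method of Deb and Banerjee (2026), which combines orthogonality of scores with integration over a cube of instances.

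For the upper bound, a learner may adapt to $K^2$ pairs, but its regret depends only on $K$ arm counts. We collect data only when an arm count doubles, and we replicate a simulated run by correlated sampling. This tool was used for replicability by Bun et al. (2023) and Kalavasis et al. (2023). Feeding a learner from stored samples follows Joulani et al. (2013), and the reference execution in our analysis follows Deb et al. (2026).

**Open Problem:** Our lower bounds need large $\gamma$. We do not determine how the price grows with $\gamma$ before it reaches $K^3/\rho^2$.

## 2 Preliminaries

The horizon $T\ge K\ge2$ is known. In round $t$ the learner plays an ordered pair $e_t=(i,j)$, possibly with $i=j$, and observes a fresh Bernoulli outcome $o_t$ of mean $P_{i,j}=1-P_{j,i}$. The margin of $i$ over $j$ is $\epsilon_{i,j}:=P_{i,j}-\frac12$, and $i\succ j$ means $\epsilon_{i,j}>0$.

**Best arm and regret.** A Condorcet winner $w$ beats every other arm. With gaps $\epsilon_i:=\epsilon_{w,i}$, the regret is $R_T:=\frac12\sum_i\epsilon_iN_i$, where $N_i$ counts how many of the $2T$ positions arm $i$ occupies. Define

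$$
H_{\mathrm p}:=\sum_{i\ne w}\frac1{\epsilon_i},\qquad
H_\star:=\sum_{i\ne w}\min_{j\succ i}\frac{\epsilon_i+\epsilon_j}{\epsilon_{j,i}^2},\qquad
H_{\mathrm t}:=1+\sum_{i:\,\epsilon_i>1/T}\frac1{\epsilon_i}.
$$

Among algorithms with regret $T^{o(1)}$ on all Condorcet instances, the optimal asymptotic coefficient of $\log T$ lies in $[H_\star/8,H_\star/4]$ (Komiyama et al., 2015). The algorithm Versatile-DB has expected regret $\mathcal O(H_{\mathrm p}\log T)$ on every Condorcet instance (Saha and Gaillard, 2022, Corollary 1).

**Definition 2.1 (Replicability and its price).** An algorithm is $\rho$-replicable on a class $\mathcal P$ if, for each $P\in\mathcal P$, two executions with the same seed and independent outcomes play the same $T$ ordered pairs with probability at least $1-\rho$. The *price of replicability* on $\mathcal P$ is the infimum of those $X$ for which every algorithm has a $\rho$-replicable counterpart with at most $X$ times its expected regret on each $P\in\mathcal P$.

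**Correlated sampling.** For every finite set there are a random variable $U$ and a map $\mathrm{CS}$ with the following properties (Kleinberg and Tardos, 2002; Holenstein, 2007). For all distributions $\mu,\nu$ on the set, $\mathrm{CS}(\mu,U)$ has law $\mu$, and

$$\Pr\big(\mathrm{CS}(\mu,U)\ne\mathrm{CS}(\nu,U)\big)\le2\,\mathrm{TV}(\mu,\nu).\tag{1}$$

## 3 The Price of Replicability for Finite Dueling Bandits

Let $\mathcal P_\gamma$ be the class of matrices satisfying the following three conditions, which Deb et al. (2026) adopt from Yue et al. (2012) and Yue and Joachims (2011).

**Assumption 3.1 (Strict preference order).** The relation $\succ$ is a strict total order, and every $|\epsilon_{i,j}|$ is below $1/2$.

**Assumption 3.2 (Relaxed stochastic transitivity).** If $i\succ j\succ j'$, then $\max\{\epsilon_{i,j},\epsilon_{j,j'}\}\le\gamma\epsilon_{i,j'}$.

**Assumption 3.3 (Stochastic triangle inequality).** If $i\succ j\succ j'$, then $\epsilon_{i,j'}\le\epsilon_{i,j}+\epsilon_{j,j'}$.

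On $\mathcal P_\gamma$ we have $\epsilon_{j,i}\le\gamma\epsilon_i$, so $H_{\mathrm p}/\gamma^2\le H_\star\le H_{\mathrm p}$. The strong-transitivity bound of Deb et al. therefore reads $\widetilde{\mathcal O}(K^2H_\star/\rho^2)$. We show that this statement does not extend to all $\gamma$.

### 3.1 A Lower Bound under Relaxed Stochastic Transitivity

**Construction and parameters.** Let $K\ge32$ and $\rho\le1/4$. Set

$$
\lambda:=\lceil K/\rho\rceil,\qquad m:=\lfloor(K-8)/6\rfloor,\qquad \Delta:=(40m)^{-1/2},\qquad \Lambda:=160m\log\lambda,
$$

$$
s:=\lambda^{-17},\qquad \beta:=s/m,\qquad h:=\lambda^{-22},\qquad \eta:=s^2 .
$$

The arms form two teams. Team $c\in\{0,1\}$ consists, in order of preference, of:

- a *head* $w^c$ and a *deputy* $d^c$;
- *probes* $y_1^c,\dots,y_m^c$;
- arms $x^c_{k,b}$ for $k\in[m+1]$ and $b\in\{0,1\}$, in lexicographic order.

Any leftover arms join team $0$ directly after its probes. *Key* $(k,b)$ is the set $\{x^0_{k,b},x^1_{k,b}\}$.

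An instance is given by $\sigma\in\{0,1\}$ and $\theta\in[\Delta,1]^{m\times m}$. All of team $\sigma$ precedes the other team, so $w^\sigma$ is the winner. For $k\in[m]$, row $\theta_k$ decides which keys of the next stage are *traps*:

- key $(k+1,0)$ is a trap if $\min_\ell\theta_{k,\ell}\ge2\Delta$;
- key $(k+1,1)$ is a trap if $\min_\ell\theta_{k,\ell}=\Delta$.

All other keys are *safe*, so every stage has a safe key. The margins for $i\succ j$ are as follows.

| Type | Pair $(i,j)$ | $\epsilon_{i,j}$ |
|---|---|---|
| 1 | $(w^c,d^c)$ | $1/4$ |
| 2 | $(y^c_\ell,x^c_{k,b})$ with $k\le m$ | $1/8+s\theta_{k,\ell}$ |
| 3 | any other two non-heads of one team | $1/8$ |
| 4 | $(x^\sigma_{m+1,b},w^{1-\sigma})$ | $\beta$ |
| 5 | every remaining pair | $\eta$ if $i=w^\sigma$ and $j$ is in no trap; $h$ otherwise |

The winner's deputy has gap $1/4$, arms in traps have gap $h$, and all other suboptimal arms have gap $\eta$. Let $\mathcal F$ consist of the instances with $\Sigma_k:=\sum_\ell\theta_{k,\ell}^{-2}\le\Lambda$ for every $k$.

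**Theorem 3.1 (Cubic lower bound).** Let $K\ge32$, $0<\rho\le1/4$, $\gamma\ge\lambda^{34}$ and $T\ge\lambda^{39}$.

(a) Every $P\in\mathcal F$ belongs to $\mathcal P_\gamma$ and has $H_\star=\Theta(K^2)$.

(b) One algorithm has expected regret $\mathcal O(H_\star\log\lambda\log T)$ on $\mathcal F$, and $\mathcal O((H_{\mathrm p}+\lambda^{37})\log T)$ on every Condorcet instance.

(c) Every algorithm that is $\rho$-replicable on $\mathcal F$ has, for some $P\in\mathcal F$,

$$\mathbb E[R_T]=\Omega\!\left(\frac{K^3H_\star}{\rho^2\log\lambda}\right).$$

*Proof sketch.* Appendix A has the complete proof.

**Step 1: A cheap route.** Starting from a safe key of stage $k$, adaptive sampling finds a safe key of stage $k+1$ at regret $\widetilde{\mathcal O}(\Sigma_k)=\widetilde{\mathcal O}(m)$. A final key reveals the winner.

**Step 2: No shortcut.** Type 5 margins are too small to detect in the relevant time, and using a trap enough to learn from it is too expensive. The stages must be solved in order.

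**Step 3: One hard stage.** Probabilities of first disagreement add over stages, so a typical stage must be $\mathcal O(\rho/m)$-replicable. This forces regret $\widetilde\Omega(m^2/(\rho/m)^2)$ in that stage, and $\widetilde\Omega(m^5/\rho^2)$ in total. ∎

**Remark 3.1 (Scope).** The learner in (b) verifies its answer and has logarithmic regret outside $\mathcal F$. The learner in (c) may be tailored to $\mathcal F$ and need work nowhere else. Since $H_{\mathrm p}\gg H_\star$ on $\mathcal F$, the theorem does not constrain the coefficient of $H_{\mathrm p}$. We have not optimized the exponents of $\lambda$.

### 3.2 A Matching Reduction

**Algorithm and parameters.** View a given algorithm $\mathcal A$ as a map from transcripts to distributions over the next pair. Set

$$L:=1+\lfloor\log_2T\rfloor,\qquad \xi:=1+\log(4K^2T),\qquad M:=\lceil64K^2L^2\xi/\rho^2\rceil.$$

$\mathtt{RepSim}$ builds a *virtual* transcript $Z=(e_1,o_1,\dots,e_T,o_T)$ of $\mathcal A$. Let $n_i(t)$ count the pairs among $e_1,\dots,e_t$ that contain $i$. Cut $Z$ directly after each pair that brings some count to a power of two, including $1$. The pieces are called *segments*, and there are at most $KL+1$ of them.

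For each ordered pair $e$ and $0\le g<L$, *urn* $(e,g)$ holds $M2^g$ real outcomes of $e$. When $e_t=(i,j)$, the virtual outcome $o_t$ is drawn without replacement from urn $(e_t,g)$, where $g=\lfloor\log_2\min\{n_i(t),n_j(t)\}\rfloor$.

> **Algorithm 1: $\mathtt{RepSim}$**
>
> Start with an empty transcript and unfilled urns. For $r=1,2,\dots$, until $T$ real comparisons have been played:
>
> 1. Compute the law $\mu_r$ of the next segment from the transcript so far and the number of ones in each filled urn.
> 2. Append $\mathrm{CS}(\mu_r,U_r)$, where $U_r$ is fresh shared randomness.
> 3. In a fixed order, use real comparisons to fill every unfilled urn $(e,g)$ for which both arms of $e$ have count at least $2^g$.

**Theorem 3.2 (Cubic reduction).** For every $\mathcal A$, every preference matrix and every $\rho\in(0,1)$, $\mathtt{RepSim}$ is $\rho$-replicable. Its virtual transcript has exactly the law of a run of $\mathcal A$, and for every arm $i$,

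$$N_i^{\mathrm{real}}\le4KM\,N_i^{\mathrm{virtual}},\qquad 4KM=\mathcal O\!\left(K^3\log^3(T)/\rho^2\right).$$

*Proof sketch.* Appendix B has the complete proof.

**Step 1: Little information.** The transcript carries $\widetilde{\mathcal O}(K/M)$ nats about the urn totals.

**Step 2: Replicability.** By (1), over $\widetilde{\mathcal O}(K)$ segments it departs from a data-independent reference with probability $\widetilde{\mathcal O}(K/\sqrt M)$. ∎

The two theorems together give the following.

**Corollary 3.3.** Under the conditions of Theorem 3.1, the price of replicability on $\mathcal P_\gamma$ is at least $\Omega(K^3/(\rho^2\log^3T))$ and at most $\mathcal O(K^3\log^3(T)/\rho^2)$.

**Remark 3.2 (Other winners).** Theorem 3.2 applies to any regret that is a nonnegative combination of the $N_i$, including Copeland and Borda regret. It transfers high-probability bounds as well as expectations.

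## 4 Gap-Dependent Guarantees with Near-Ties

Arms with gap at most $1/T$ contribute at most $1$ to the regret, yet one such arm makes $H_{\mathrm p}\ge T$. The complexity $H_{\mathrm t}\le2H_{\mathrm p}$ leaves them out. With this benchmark, the factor $K^2/\rho^2$ is optimal.

**Theorem 4.1 (Quadratic overhead with near-ties).**

(a) For every $\rho\in(0,1)$, some $\rho$-replicable algorithm has $\mathbb E[R_T]=\widetilde{\mathcal O}(K^2H_{\mathrm t}/\rho^2)$ on every Condorcet instance.

(b) Let $K\ge3$, $\rho\le1/40$, $\gamma\ge T\ge10^8\lceil K/\rho\rceil^5$ and $X\ge1$. If an algorithm is $\rho$-replicable on $\mathcal P_\gamma$ and satisfies $\mathbb E[R_T]\le XH_{\mathrm t}$ there, then $X=\Omega(K^2/\rho^2)$.

The proof is in Appendix C. Part (a) combines the round-robin elimination of Saha and Gaillard (2022) with one joint decision per phase, as in Deb and Banerjee (2026). In (b), one factor $K$ pays for locating a hidden opponent and the other pays for replication. The factors multiply because concentrating on that opponent is itself a decision that must be replicated.

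## 5 Conclusion

Uniformly over relaxed transitivity, the price of replicability in dueling bandits is $\widetilde\Theta(K^3/\rho^2)$. A $K^2/\rho^2$ overhead for all $\gamma$ is therefore impossible against the best non-replicable algorithms. Against $H_{\mathrm t}$, it is achievable and optimal.

We do not determine the price for moderate $\gamma$, or the best coefficient of the untruncated $H_{\mathrm p}$. Our replicable algorithms use correlated sampling over exponentially large sets, and we make no claim about their running time.

---

# Supplementary Materials

We use Pinsker's inequality, the chain rule for relative entropy, and the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

A *prefix* $v$ is a finite sequence of ordered pairs. An execution *follows* $v$ if its first pairs are $v$. For a fixed seed and environment, let $p_v$ be the probability of this event.

We compute $p_v$ under the *fixed design* $v$. Draw independent outcomes for all pairs of $v$ except the last, with the laws the environment assigns along $v$. Let $I_v$ indicate that the algorithm, fed these outcomes, produces $v$. Then $p_v=\mathbb E[I_v]$. The derivative of $p_v$ in an environment parameter is $\mathbb E[I_vS]$, where the score $S$ is the derivative of the log-likelihood of the outcomes.

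## A Proof of Theorem 3.1

### A.1 Admissibility and complexity

All margins along the order lie in $[\eta,1/4]$, which gives Assumptions 3.1 and 3.2. For Assumption 3.3, take $i\succ j\succ j'$ and consider the type of $(i,j')$.

- Type 1 cannot occur, because those arms are adjacent.
- For types 2 and 3, $j$ is a non-head of the same team, so $\epsilon_{i,j}+\epsilon_{j,j'}\ge1/4$.
- For type 4, $j=x^\sigma_{m+1,1}$ and $\epsilon_{j,j'}=\beta$.
- For type 5, $\epsilon_{i,j'}\le h\le\epsilon_{j,j'}$, since $j$ is not the winner.

Each deputy loses to its head by $1/4$, and every other non-head loses to its deputy by $1/8$. Each non-head therefore contributes at most $64(1/4+h)\le17$ to $H_\star$.

The losing head has gap $\eta$ and loses to no arm by more than $\beta$. It loses by exactly $\beta$ to an arm of a safe final key, whose gap is $\eta$. Its contribution lies between $\eta/\beta^2=m^2$ and $2m^2$. This proves (a).

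### A.2 The non-replicable algorithm

Every test below uses fresh comparisons and the confidence radius $\sqrt{2\log(T)/n}$ for a margin after $n$ of them. There are at most $K^2$ tests. By Hoeffding's inequality, all intervals are valid except with probability $2K^2T^{-3}\le1/T$. The exceptional event contributes at most $1$ to the expected regret, so assume validity.

**Search.** Start with $b=0$. At stage $k=1,\dots,m$, for each $\ell$, compare $y^0_\ell$ with $x^0_{k,b}$ until the induced interval for $\theta_{k,\ell}$ lies in $(\Delta,\infty)$ or in $(-\infty,2\Delta)$. Set $b=1$ if all $m$ intervals lie in $(\Delta,\infty)$, and $b=0$ otherwise.

On $\mathcal F$, the new key $(k+1,b)$ is safe. Since $\max\{x-\Delta,2\Delta-x\}\ge x/3$, test $\ell$ ends after $\mathcal O(\log(T)/(s\theta_{k,\ell})^2)$ comparisons. Each costs $\eta=s^2$, so the search costs $\mathcal O(m\Lambda\log T)$.

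**Verification.** To *test $(i,j)$ at scale $a$*, play it $\lceil9\log(T)/a^2\rceil$ times, and pass if its interval is positive. The test passes if $\epsilon_{i,j}\ge a$ and fails if $\epsilon_{i,j}\le0$.

Test $(x^0_{m+1,b},w^1)$ at scale $\beta$. Set $c=0$ if it passes, and $c=1$ otherwise. Then test $(x^c_{m+1,b},w^{1-c})$ at scale $\beta$. At scale $1/8$, test each head against its deputy, and each deputy against the other non-heads of its team. If all tests after the choice of $c$ pass, play $(w^c,w^c)$ until the end. Otherwise run Versatile-DB.

On $\mathcal F$ we get $c=\sigma$, and these tests pass at cost $\mathcal O((m^2+K)\log T)$. On any Condorcet instance, passing means that every arm except $w^c$ loses to some arm, so $w^c$ is the winner. A search test always stops once its interval is shorter than $\Delta$. Search and verification therefore last $\mathcal O(m^3s^{-2}\log T)=\mathcal O(\lambda^{37}\log T)$ rounds. This proves (b).

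### A.3 An idealized environment

Set

$$T_0:=\left\lfloor\frac{10^{-9}m^5}{s^2\rho^2\log\lambda}\right\rfloor\le\lambda^{39},\qquad n_0:=\lambda^{29},\qquad\zeta:=\lambda^{-2}.$$

Suppose an algorithm is $\rho$-replicable on $\mathcal F$ and has expected regret at most $\eta T_0/100$ throughout $\mathcal F$. We derive a contradiction from its first $T_0$ rounds. Since $\eta T_0=\Omega(K^5/(\rho^2\log\lambda))$, this proves (c). Note that $\lambda\ge4K\ge128$.

Draw $\sigma$ uniformly, and let $\theta_{k,\ell}=\max\{\Delta,\sqrt{V_{k,\ell}}\}$ for independent uniform $V_{k,\ell}\in[0,1]$. Each coordinate has an atom of mass $\Delta^2$ at $\Delta$ and density $2x$ on $(\Delta,1)$.

**Lemma A.1 (The prior).** For each $k\in[m]$, $\Pr(\Sigma_k>\Lambda)\le\lambda^{-3}$. Keys $(k+1,0)$ and $(k+1,1)$ are traps with probabilities at least $0.9$ and $1/41$, respectively.

*Proof.* The variable $Y=\Delta^2\theta_{k,\ell}^{-2}$ lies in $[0,1]$ and has mean $\Delta^2(1+\log(40m))$. Using $e^Y\le1+2Y$,

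$$\mathbb E\,e^{\Delta^2\Sigma_k}\le e^{(1+\log(40m))/20}\le\lambda.$$

As $\Delta^2\Lambda=4\log\lambda$, Markov's inequality gives the first claim. The trap probabilities are at least $1-4m\Delta^2=0.9$ and $1-e^{-1/40}\ge1/41$. ∎

In particular, the instance lies outside $\mathcal F$ with probability at most $\zeta$.

A key is *open* at a prefix if at least $n_0$ pairs of the prefix contain one of its arms. The *level* of a prefix is the largest $k$ for which a key $(k,b)$ is open, or $1$ if no key is open.

The *idealized environment* draws $o_t$ as the instance does, with two exceptions.

- Type 5 margins are replaced by $0$.
- A pair of type 2 or 4 whose key is not open at $(e_1,\dots,e_t)$ has margin $1/8$ or $0$, respectively.

Consequently, **outcomes drawn below level $k$ do not depend on $\theta_k$, and outcomes drawn below level $m+1$ do not depend on $\sigma$.**

At most $2(m+1)n_0\le Kn_0/3$ rounds involve a key that is not open. For every instance and seed, the relative entropy from the real transcript to the idealized one is thus at most

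$$4h^2T_0+5s^2Kn_0/3\le2\lambda^{-4}.$$

Their total variation distance is at most $\zeta$. For the rest of Appendix A, $\Pr$ and $\mathbb E$ average over the prior, the seed and idealized outcomes.

Let $G_k$ be the event that key $(k+1,1)$ is opened by a pair played directly after a prefix of level $k$.

**Lemma A.2 (Stages are solved in order).** Two executions disagree with probability at most $2\rho$. A trap is opened with probability at most $3\zeta$. For every $k\in[m]$, $\Pr(G_k)\ge0.8$.

*Proof.* The disagreement probability is at most $\rho+2\zeta+\zeta\le2\rho$.

In a real instance of $\mathcal F$, opening a trap costs at least $n_0h/2=\lambda^7/2$, while the expected regret is at most $\lambda^5/100$. Its probability there is at most $\zeta$. Changing the environment and allowing instances outside $\mathcal F$ add $2\zeta$.

Let $B$ be the event that at least $T_0/2$ pairs differ from $(w^\sigma,w^\sigma)$. It costs at least $\eta T_0/4$, so in the same way $\Pr(B)\le0.04+2\zeta$. A sequence of pairs that stays below level $m+1$ has the same probability under both values of $\sigma$, and belongs to $B$ for at least one of them. Hence level $m+1$ is missed with probability at most $0.08+4\zeta$.

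Next consider a prefix $v$ whose last pair makes the level rise by two or more for the first time, say to $k+1$. Then $p_v$ does not depend on $\theta_k$. By Lemma A.1, given that $v$ is followed, the newly opened key of stage $k+1$ is a trap with probability at least $1/41$. These prefixes describe disjoint events, so such a jump has probability at most $41\cdot3\zeta$.

Finally, $G_k$ holds if level $m+1$ is reached, no jump occurs, no trap is opened, and key $(k+1,0)$ is a trap. Thus $\Pr(G_k)\ge0.9-0.08-130\zeta\ge0.8$. ∎

### A.4 The cost of one stage

Let $J_k$ be the number of outcomes drawn at level $k$. Let $\varrho_k$ be the probability that two executions disagree and their longest common prefix has level $k$.

**Lemma A.3 (One stage).** For every $k\in[m]$ and $n>0$,

$$0.2m-\mathbb E[J_k]/n\le4s\sqrt{n\Lambda}\,(\varrho_k+\rho/m).$$

*Proof.* Write $\vartheta=\theta_k$, and for now fix the seed, $\sigma$ and the other rows.

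Let $\mathcal V$ be the set of prefixes whose last pair realizes $G_k$. None of them extends another. For $v\in\mathcal V$, let $u=u(v)$ be its shortest initial part of level $k$, which is empty if $k=1$. The probability $p_u$ does not depend on $\vartheta$. Discard those $v$ with $p_u=0$, and set $q_v:=p_v/p_u$, a polynomial in $\vartheta$.

Let $N_\ell(v)$ count the outcomes of the fixed design $v$ whose law depends on $\vartheta_\ell$. They are all drawn at level $k$, so $\sum_\ell N_\ell(v)\le J_k$ whenever $v$ is followed. With $\phi(q):=3q^2-2q^3$, define

$$F_\ell:=\sum_{v\in\mathcal V:\,N_\ell(v)\le n}p_u^2\,\phi(q_v),\qquad \Gamma:=\sum_{v\in\mathcal V}p_u^2\,q_v(1-q_v).$$

A term of $\Gamma$ is the probability that both executions follow $u$ and only the first follows $v$. These events are disjoint, and on each the longest common prefix has level $k$. Hence $\Gamma\le1$ and $\mathbb E[\Gamma]\le\varrho_k$.

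**Step 1: $F_\ell$ is large on average.** Since $\phi(q)\ge q^2$, $F_\ell$ is at least the probability that both executions follow one $v\in\mathcal V$ with $N_\ell(v)\le n$. At most $J_k/n$ indices have $N_\ell(v)>n$. Lemma A.2 gives

$$\sum_\ell\mathbb E[F_\ell]\ge m(0.8-2\rho)-\mathbb E[J_k]/n\ge0.3m-\mathbb E[J_k]/n.\tag{2}$$

**Step 2: $F_\ell$ is small on a face.** Since $\phi(q)\le2q$, we have $F_\ell\le2\sum_{v\in\mathcal V}p_v$. When $\vartheta_\ell=\Delta$, every $v\in\mathcal V$ opens a trap. Therefore

$$\mathbb E[F_\ell\mid\vartheta_\ell=\Delta]\le6\zeta/\Delta^2=240m\zeta\le0.1.$$

Now $F_\ell$ is at most its value at $\vartheta_\ell=\Delta$ plus $\int_\Delta^1|\partial_\ell F_\ell|\,d\vartheta_\ell$. The coordinate $\vartheta_\ell$ is independent of the seed and the other parameters, and has density $2x$ on $(\Delta,1)$. So

$$\mathbb E[F_\ell]\le0.1+\mathbb E\!\left[\frac{|\partial_\ell F_\ell|}{2\vartheta_\ell}\right].\tag{3}$$

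**Step 3: Disagreement controls the derivatives.** Under the fixed design $v$, condition on $I_u=1$. This leaves the joint law of the later outcomes unchanged. The scores $S_\ell$ of the coordinates $\vartheta_\ell$ use disjoint sets of these outcomes, whose means lie in $[1/4,3/4]$. They are therefore independent and centered, with variance at most $6s^2N_\ell(v)$.

Under this conditioning, $\partial_\ell q_v=\mathrm{Cov}(I_v,S_\ell)$ and $\mathrm{Var}(I_v)\le1/4$. Bessel's inequality gives

$$\sum_{\ell:\,N_\ell(v)\le n}(\partial_\ell q_v)^2\le1.5\,s^2n.$$

Using $\phi'(q)=6q(1-q)$ and Cauchy–Schwarz for each $v$,

$$\sum_\ell\frac{|\partial_\ell F_\ell|}{2\vartheta_\ell}\le3\Gamma\sqrt{1.5\,s^2n\,\Sigma_k}\le4s\sqrt n\,\Gamma\sqrt{\Sigma_k}.\tag{4}$$

Always $\Sigma_k\le40m^2$, so Lemma A.1 gives

$$\mathbb E\big[\Gamma\sqrt{\Sigma_k}\big]\le\sqrt\Lambda\,\varrho_k+\sqrt{40}\,m\lambda^{-3}\le\sqrt\Lambda\,(\varrho_k+\rho/m).$$

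Summing (3) over $\ell$ and applying (2) and (4) proves the lemma. ∎

*Proof of Theorem 3.1(c).* We have $\sum_k\mathbb E[J_k]/T_0\le1$ and $\sum_k\varrho_k/(2\rho)\le1$. Some $k\in[m]$ therefore satisfies both $\mathbb E[J_k]\le2T_0/m$ and $\varrho_k\le4\rho/m$. Lemma A.3 with $n=20T_0/m^2$ gives $0.1m\le20s\rho\sqrt{n\Lambda}/m$. Substituting $n$ and $\Lambda$,

$$T_0\ge\frac{m^5}{1.28\cdot10^8\,s^2\rho^2\log\lambda},$$

which contradicts the definition of $T_0$. ∎

## B Proof of Theorem 3.2

We analyze the algorithm without its stop at $T$ real comparisons. Stopping can only reduce the arm counts and the chance of disagreement.

**The procedure is well defined.** After a cut, the values $\lfloor\log_2n_i\rfloor$ stay fixed until the pair that ends the next segment, so that segment uses only filled urns. Between two uses of a pair $(i,j)$, the value $\min\{n_i,n_j\}$ strictly increases. Urn $(e,g)$ is thus drawn from at most $2^g$ times. Each virtual outcome consumes a real one, so at least $T$ real comparisons are scheduled.

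**Arm counts.** Each ordered pair containing $i$ is played at most $\sum_{g:\,2^g\le n_i(T)}M2^g\le2Mn_i(T)$ times. Arm $i$ occupies $2K$ positions among all ordered pairs. Hence

$$N_i^{\mathrm{real}}\le4KMn_i(T)\le4KMN_i^{\mathrm{virtual}}.$$

**The virtual law.** Generate all urns in advance as independent Bernoulli sequences. Let $D$ record their totals, and let $Q_D$ be the law of $Z$ given $D$.

Consider an auxiliary run of $\mathcal A$ that reads each urn in order. Given $D$, the orderings are uniform and independent, so this run also has law $Q_D$. Without conditioning it reads fresh Bernoulli outcomes. Therefore $Q:=\mathbb E[Q_D]$ is exactly the law of $\mathcal A$ on $P$.

**Lemma B.1 (Information bound).** $\mathbb E[\mathrm{KL}(Q_D\|Q)]\le4KL\xi/M$.

*Proof.* In the auxiliary run, let $\widehat p_t$ be the mean of the unread entries of the urn used in round $t$. The rule for choosing pairs is the same under $Q_D$ and $Q$. By the chain rule,

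$$\mathbb E[\mathrm{KL}(Q_D\|Q)]=\mathbb E\sum_t\mathrm{kl}(\widehat p_t,P_{e_t}).$$

For each urn $(e,g)$, consider its suffixes of length $n>(M-1)2^g$. Let $\Xi$ be the maximum of $n\,\mathrm{kl}(\widehat p,P_e)$ over all urns and such suffixes, where $\widehat p$ is the suffix mean. There are at most $2K^2T$ suffixes. By Chernoff's bound, each of these quantities exceeds $x$ with probability at most $2e^{-x}$. Integrating the tail gives $\mathbb E[\Xi]\le\xi$.

When $e_t=(i,j)$, the unread part is one of these suffixes, and its length is at least $M2^{g-1}\ge M\min\{n_i(t),n_j(t)\}/4$. Charging each round to an arm that attains this minimum,

$$\sum_t\mathrm{kl}(\widehat p_t,P_{e_t})\le\frac{4\Xi}{M}\sum_{i=1}^K\sum_{n=1}^T\frac1n\le\frac{4KL\,\Xi}{M}.$$

Taking expectations proves the lemma. ∎

**Replicability.** Define a reference transcript $Z^\circ$ from the same $U_r$, using the conditional segment laws of $Q$ in place of those of $Q_D$. It depends only on $P$ and the seed, so it is common to both executions.

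Pad all transcripts with empty segments to length $2KL$. Let $\nu_r$ be the law under $Q$ of segment $r$, given the earlier segments of $Z$. Since $U_r$ is fresh, (1) bounds the probability that $Z$ and $Z^\circ$ first differ in segment $r$ by $2\mathbb E[\mathrm{TV}(\mu_r,\nu_r)]$. Pinsker's inequality, Cauchy–Schwarz and the chain rule give

$$\Pr(Z\ne Z^\circ)\le\sum_{r=1}^{2KL}\sqrt{2\,\mathbb E[\mathrm{KL}(\mu_r\|\nu_r)]}\le\sqrt{4KL\,\mathbb E[\mathrm{KL}(Q_D\|Q)]}\le4KL\sqrt{\xi/M}\le\frac\rho2.$$

The sequence of real pairs is a deterministic function of $Z$. A union bound over the two executions completes the proof. ∎

## C Proof of Theorem 4.1

### C.1 Upper bound

Let $L$ be as in Section 3.2, and set $\alpha:=\rho/(16L\sqrt K)$. Start with $W=[K]$. In phase $g=1,2,\dots$, put $\tau_g:=2^{-g}$ and play each pair in $W^2$, in a fixed order, exactly

$$n_g:=\left\lceil\frac{\log(8K^2LT/\rho)}{2\alpha^2\tau_g^2}\right\rceil$$

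times. From these outcomes compute $a_i:=\max_{j\in W}\widehat\epsilon_{j,i}$. Let $\psi_i$ be $\pi/2$ times the clipping of $a_i/\tau_g-1$ to $[0,1]$.

With one call to $\mathrm{CS}$ and fresh shared randomness, draw a subset of $W$ that contains each $i$ independently with probability $\sin^2\psi_i$. Remove this subset unless it is all of $W$.

At most $L$ phases are completed. By Hoeffding's inequality, except with probability $\rho/(4T)$, every estimate in every completed phase $g$ has error at most $\alpha\tau_g$.

**Replicability.** Two accurate executions with the same $W$ have $|\psi_i-\psi_i'|\le\pi\alpha$. Their subset laws have Bhattacharyya coefficient $\prod_i\cos(\psi_i-\psi_i')$, so their total variation distance is at most

$$\Big(1-\prod_i\cos^2(\psi_i-\psi_i')\Big)^{1/2}\le\pi\alpha\sqrt K.$$

By (1), the executions disagree with probability at most $2\pi\alpha L\sqrt K+\rho/(2T)\le\rho$.

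**Regret.** In an accurate execution the winner has $a_w\le\tau_g$ and is never removed. An arm with $\epsilon_i\ge3\tau_g$ has $a_i\ge2\tau_g$ and is removed. Arm $i$ is therefore active only in phases with $\epsilon_i<6\tau_g$, which gives $N_i=\widetilde{\mathcal O}(K^2/(\rho\epsilon_i)^2)$. Arms with gap at most $1/T$ and inaccurate executions each contribute at most $1$ to the expected regret. ∎

### C.2 Lower bound

Let $\lambda=\lceil K/\rho\rceil$. We may assume $X\le\lambda^2$. In this subsection, set

$$m:=\lfloor K/3\rfloor,\qquad N:=\lceil400X\rceil,\qquad n:=10N/m.$$

Fix arms $y_1,\dots,y_m$, and give them distinct, uniformly random partners $\pi(1),\dots,\pi(m)$ among the other arms. Draw $\theta$ uniformly from $[0,1/4]^m$. In the *base matrix*, $\pi(\ell)$ beats $y_\ell$ by $\theta_\ell$, and all other margins are $0$.

A *completion* chooses a total order in which each $y_\ell$ with $\theta_\ell>0$ directly follows its partner, and raises all margins along that order to at least $1/T$. Non-adjacent pairs then have margin $1/T$, so a completion belongs to $\mathcal P_\gamma$.

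For each seed, the transcripts of a completion and its base matrix have relative entropy at most $6/T$. Their total variation distance is at most $\sqrt{3/T}\le\min\{\rho/2,0.01\}$. The algorithm is thus $2\rho$-replicable on every base matrix.

Let $B_\ell$ be the event that $y_\ell$ appears in at least $N$ rounds. Let $A_\ell\subseteq B_\ell$ also require that at most $n$ of the first $N$ such rounds involve $\pi(\ell)$. Below, $\Pr$ refers to base matrices.

**Step 1: The face $\theta_\ell=1/4$.** Use a completion with $\pi(\ell)$ first. It has $H_{\mathrm t}=5$, and $B_\ell$ costs at least $N/8$. Hence $\Pr(A_\ell)\le40X/N+0.01\le0.11$.

**Step 2: The face $\theta_\ell=0$.** Use a completion with $y_\ell$ first, and raise all margins of $y_\ell$ to $\delta:=1/(20\sqrt N)$. This matrix still belongs to $\mathcal P_\gamma$, and it has $H_{\mathrm t}\le K/\delta$. Failure of $B_\ell$ costs at least $\delta T/2$, so its probability there is at most $2XK/(\delta^2T)\le0.01$.

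Stop the transcript at the $N$th appearance of $y_\ell$. Its relative entropy to the stopped base transcript is at most $4N\delta^2+6/T$, so the total variation distance is at most $0.08$. Thus $\Pr(B_\ell)\ge0.9$.

On this face the base matrix does not depend on $\pi(\ell)$. Given the other partners, $\pi(\ell)$ is uniform on at least $m$ arms. Averaging over $\pi$, Markov's inequality gives $\Pr(A_\ell)\ge0.9-N/(mn)=0.8$.

**Step 3: The derivatives are large.** Let $\chi$ be continuously differentiable, equal to $0$ on $[0,1/2]$ and to $1$ on $[3/4,1]$, with $0\le\chi'\le6$. Then $|\chi(p)-p|\le4p(1-p)$.

Let $\mathcal V_\ell$ be the set of minimal prefixes realizing $A_\ell$, and put $F_\ell:=\sum_{v\in\mathcal V_\ell}\chi(p_v)$. The sum $\sum_{v\in\mathcal V_\ell}p_v(1-p_v)$ is at most the probability of disagreement. The seed average of $F_\ell$ is therefore within $8\rho$ of $\Pr(A_\ell)$.

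The averages of $F_\ell$ over the two faces thus differ by at least $0.69-16\rho\ge1/4$. The faces are $1/4$ apart, so

$$\mathbb E\sum_\ell|\partial_\ell F_\ell|\ge m.\tag{5}$$

**Step 4: The derivatives are small.** Fix the seed, $\pi$ and $\theta$. Prefixes with $p_v>1/2$ form a chain, which contains at most one member $v_\ell$ of each $\mathcal V_\ell$. Let $\mathcal I$ be the set of $\ell$ for which $v_\ell$ exists and $p_{v_\ell}<3/4$. Only these indices can have $\partial_\ell F_\ell\ne0$.

If $\mathcal I$ is nonempty, two executions disagree with conditional probability at least $3/8$. Hence $\Pr(\mathcal I\ne\varnothing)\le6\rho$.

Order $\mathcal I$ by the length of $v_\ell$, and use the longest of these prefixes as a fixed design. Let $S_\ell$ be the score of $\theta_\ell$ for the outcomes before the last pair of $v_\ell$, multiplied by the sign of $\partial_\ell p_{v_\ell}$. These scores concern different pairs, so they are independent and centered, with variance at most $6n$.

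The indicators $I_{v_\ell}$ are nonincreasing along the order, so $\sum_\ell I_{v_\ell}S_\ell$ is always a partial sum of the $S_\ell$. Doob's $L^2$ maximal inequality gives

$$\sum_{\ell\in\mathcal I}|\partial_\ell p_{v_\ell}|=\mathbb E\sum_{\ell\in\mathcal I}I_{v_\ell}S_\ell\le2\sqrt{6mn}.$$

With (5) and $\chi'\le6$, this yields

$$m\le6\rho\cdot6\cdot2\sqrt{6mn}=72\rho\sqrt{60N}.$$

Since $N\le401X$, we conclude that $X=\Omega(K^2/\rho^2)$. ∎
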